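# ON DISTRIBUTION-FREE BAYES ESTIMATES

Claude

*Autonomous unpublished manuscript*

Diaconis and Freedman showed that natural nonparametric priors can give inconsistent estimates for a center of symmetry. We construct one prior, not depending on the sample size, which works for samples from every symmetric distribution: smooth, discrete, singular or long-tailed. The posterior for the center is consistent and asymptotically normal. Its intervals have at least their nominal coverage in the limit, uniformly over bounded centers and tight sets of error distributions. Normality and coverage persist when only the signs of the errors are random, the sizes being arbitrary numbers with tight empirical distributions. For iid errors, the intervals have the efficient length when Fisher information is finite, and are of smaller order than $n^{-1/2}$ when it is infinite. The results extend to regression on bounded iid covariates independent of the errors, where symmetry can be dropped if the covariates have mean zero. The prior for the center has very light tails. The prior for the errors is built from sets of densities closed under both arithmetic and geometric means.

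*Key words and phrases.* Coverage, consistency, location problem, Bernstein–von Mises theorem, randomization, merging of opinions.

**1. Coverage of Bayes intervals.** A Bayesian reports an interval with posterior probability 95%. Somebody who does not share the prior will ask how often such intervals are right. In smooth parametric problems with large samples, the answer is 95%. In nonparametric problems, the interval may be in the wrong place altogether. Diaconis and Freedman (1986a, b) showed this for the center of a symmetric distribution. With a symmetrized Dirichlet prior on the errors, the Bayes estimate can oscillate forever between two wrong values.

Their example is troubling because the problem is so easy for a frequentist. Sign and rank methods give valid intervals whatever the symmetric error distribution may be. The adaptive estimate of Stone (1975) does as well, asymptotically, as if that distribution were known.

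This paper shows that one prior can do both jobs in large samples, with no regularity conditions on the errors. Section 2 reviews earlier work, and Section 3 considers what the results mean to a subjectivist. Proofs are in the appendices.

Some notation will be needed. Write $\|\cdot\|$ for the variation norm. Weak-star convergence of probabilities on the line is metrized by
$$\beta(G,H)=\sup\Big\{\int\phi\,d(G-H):\ |\phi|\le1,\ |\phi'|\le1\Big\}.$$
The Fisher information of any probability $G$ is
$$I(G)=\sup_\phi\int(2\phi'-\phi^2)\,dG,$$
where $\phi$ runs over smooth functions with compact support. Thus $I$ is lower semicontinuous and $0<I(G)\le\infty$. By Huber (1964, Theorem 3), $I(G)$ is finite if and only if $G$ has an absolutely continuous density $p$ whose score $\psi_G=-p'/p$ is in $L^2(G)$. Then $I(G)=\int\psi_G^2\,dG$. We identify densities with the corresponding probabilities.

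*The location problem.* The data are
$$X_i=\theta+\varepsilon_i,\qquad i=1,\dots,n.$$
Our Bayesian thinks the errors are iid with an unknown even density $g$. The prior makes $\theta$ and $g$ independent; $\theta$ has density $f$, and $g$ has law $\Pi$. The posterior is proportional to
$$\prod_{i=1}^n g(X_i-\theta)\,f(\theta)\,d\theta\,\Pi(dg).\tag{1.1}$$
Our $g$'s will be smooth and positive, so (1.1) makes sense for every data set. There is no question about versions, even when the data really come from a discrete distribution.

Let $\mu_n$ be the posterior law of $\theta$, with mean $\hat\theta_n$ and variance $s_n^2$. Fix $0<\alpha<1$. The *Bayes interval* $B_n$ runs from the $\alpha/2$ quantile of $\mu_n$ to the $1-\alpha/2$ quantile.

*The prior.* Fix $0<\gamma\le1/1000$. For real $m\ge1$, put $K=K(m)=10m^\gamma$ and
$$L_K(x)=\frac1{K+x^2},\qquad U_K(x)=\frac{K^3+x^2}{(K+x^2)^2}.$$
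Consider positive functions $g=e^{-\rho}$, with $\rho''$ Lipschitz, subject to a smoothness condition and a tail condition:
$$\Big(\frac{\rho'}{K}\Big)^2+\Big(\frac{\rho''}{K^2}\Big)^2+\Big(\frac{\rho'''}{K^3}\Big)^2\le\frac1{36}\quad\text{a.e.},\tag{1.2}$$
$$\tau L_K\le g\le\tau U_K\quad\text{for some }\tau>0.\tag{1.3}$$
Let $\mathcal G_m$ be the set of even probability densities which satisfy both. It is compact in the metric $\Delta(g,h)=\sup_x|\log g(x)-\log h(x)|$.

To choose $g$, first pick a positive integer $m$ with probability $(e-1)e^{-m}$. Then pick $g$ at random from a smallest $m^{-1/3}$-net in $\mathcal G_m$. More generally, we allow any probability $\Pi=\sum_{m=1}^\infty\Pi_m$, where $\Pi_m$ is a measure on $\mathcal G_m$ and, for some $C$ and all large $m$,
$$\begin{gathered}\Pi_m(\mathcal G_m)\le Ce^{-m},\\ \Pi_m\{h:\Delta(g,h)\le m^{-1/3}\}\ge\exp(-m-m^{2/3})\quad\text{for all }g\in\mathcal G_m.\end{gathered}\tag{1.4}$$
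Lemma A.2 shows that the prior built from nets qualifies. Finally, $f$ is any positive continuous density with
$$f(\theta)\le C\exp(-|\theta|^{10/\gamma}/C)\quad\text{for some }C.\tag{1.5}$$
For instance, $f$ may be proportional to $\exp(-\cosh\theta)$. Such a prior is fixed from now on.

In the first theorem, the errors need not even be identically distributed.

**THEOREM 1.** *Let $\Theta_0$ be a bounded set of real numbers and $\mathcal T$ a tight set of probabilities. Suppose $\theta\in\Theta_0$. Suppose the $\varepsilon_i$ are independent, with symmetric laws $G_i$ whose average $G=(G_1+\dots+G_n)/n$ is in $\mathcal T$. There are numbers $b_n(G)$ and $\kappa_n(G)\in[0,1]$ for which the following hold as $n\to\infty$, uniformly in $\theta,G_1,\dots,G_n$.*

(a) *$\|\mu_n-N(\hat\theta_n,s_n^2)\|\to0$ in probability.*

(b) *$b_n(G)$ is eventually bounded away from $0$, and $nb_n(G)s_n^2\to1$ in probability.*

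(c) *The $\beta$-distance between the law of $(\hat\theta_n-\theta)/s_n$ and $N(0,\kappa_n(G))$ tends to $0$.*

*In consequence,*
$$\liminf_{n\to\infty}\ \inf_{\theta,G_1,\dots,G_n}P\{\theta\in B_n\}\ge1-\alpha.\tag{1.6}$$

Coverage can always be had by making intervals too long. The next result shows that this is not what happens.

**THEOREM 2.** *Fix $\theta$ and any symmetric $G$, and let the errors be iid with law $G$.*

(a) *Almost surely, the posterior (1.1) converges weak-star to point mass at $(\theta,G)$, and $\hat\theta_n\to\theta$.*

(b) *If $I(G)<\infty$, then $ns_n^2\to1/I(G)$ in probability, $P\{\theta\in B_n\}\to1-\alpha$, and*
$$\hat\theta_n=\theta+\frac1{nI(G)}\sum_{i=1}^n\psi_G(\varepsilon_i)+o_P(n^{-1/2}).$$

(c) *If $I(G)=\infty$, then $s_n$ and $\hat\theta_n-\theta$ are $o_P(n^{-1/2})$.*

(d) *Suppose $G$ has a finite moment of some positive order, and has either an atom or a density with a jump. Then $s_n$ and $\hat\theta_n-\theta$ are $O_P(n^{-1/2-c})$ for some $c>0$.*

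REMARKS. (1) In Theorem 1, $G_i$ may put mass $\frac12$ at each of $\pm y_i$, where the $y_i$ are fixed numbers. Then only the signs are random, as in Fisher's (1935) analysis of paired comparisons. So the Bayes interval is justified by randomization, provided the empirical distributions of the $y_i$ are tight.

(2) No prior gives limiting coverage exactly $1-\alpha$ at every symmetric $G$. When $G$ is point mass at $0$, the data are constant, and the coverage is $0$ or $1$.

(3) Condition (1.4) survives mixing with any prior carried by a single $\mathcal G_m$. By Proposition A.1, the union of the $\mathcal G_m$ is weak-star dense in the symmetric probabilities. So any prior on symmetric $G$'s can be approximated weak-star by one to which the theorems apply. In particular, nearly all the prior mass can be placed in a small neighborhood of the normal. Compare Remark 7 in Section 1 of Diaconis and Freedman (1986a).

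(4) These are existence theorems, and the constants are far too poor for practical use. The proof needs the light tails in (1.5), so it does not cover a normal $f$. The exponent in Theorem 2(d) is small: for uniform errors, we do not get the rate $1/n$ of the midrange.

*Regression.* Now suppose
$$X_i=\theta\cdot Z_i+\varepsilon_i,\qquad\theta\in\mathbb R^d.$$
The $Z_i$ are observed. They are iid, bounded, and independent of the errors, and $\Sigma=E\,Z_1Z_1^{T}$ is nonsingular. Replace $X_i-\theta$ by $X_i-\theta\cdot Z_i$ in (1.1), and take $f$ on $\mathbb R^d$ subject to the same conditions. There are two cases.

- In the *symmetric case*, the errors are symmetric and $\Pi$ is as before. Location corresponds to $Z_i\equiv1$.
- In the *centered case*, $EZ_1=0$ and the errors need not be symmetric. The word "even" is dropped from the definition of $\mathcal G_m$.

**THEOREM 3.** *In either case, Theorems 1 and 2 hold for the posterior law of $w\cdot\theta$, for each fixed $w\ne0$, with two changes. The limits of $nb_n(G)s_n^2$ and $ns_n^2$ are multiplied by $w^{T}\Sigma^{-1}w$, and $\psi_G(\varepsilon_i)$ is multiplied by $w^{T}\Sigma^{-1}Z_i$.*

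The centered case includes an experiment with a constant treatment effect, where subjects are assigned to treatment by tossing a coin of known bias. The responses to control may be fixed numbers. Indeed, independence of the errors is not needed for coverage.

**COROLLARY 1.** *Fix $\theta$. In the centered case, let the errors have any joint law. In the symmetric case, let them have any joint law invariant under changing the signs of individual errors. Suppose they are independent of the covariates, and the averages of their first $n$ marginal laws form a tight sequence. Then Theorem 1(a) holds, and $\liminf P\{w\cdot\theta\in B_n\}\ge1-\alpha$.*

Here is the idea behind the theorems, for location. Suppose the posterior for $g$ settles near one density $g_n$, with score $\psi=-g_n'/g_n$. Put
$$a=\int\psi^2\,dG,\qquad b=\int\psi'\,dG.$$
Then $\hat\theta_n$ behaves like an $M$-estimate. Its posterior variance is about $1/(nb)$, and its sampling variance is about $a/(nb^2)$. So coverage requires $a\le b$. In the example of Diaconis and Freedman, $g_n$ is effectively the Cauchy density, and $b$ is negative.

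Now suppose $g_n$ maximizes $\int\log g\,dG$ over a class of densities, and compare it with two competitors:
$$\tfrac12[g_n(x-t)+g_n(x+t)]\qquad\text{and}\qquad\text{const}\cdot[g_n(x-t)g_n(x+t)]^{1/2}.$$
For small $t$, the first changes the criterion by about $\frac12t^2(a-b)$. The second changes it by about $\frac12t^2(I(g_n)-b)$. If both belong to the class, then
$$a\le b\qquad\text{and}\qquad I(g_n)\le b,$$
whatever $G$ may be. The first inequality gives coverage, and the second makes the interval short.

Conditions (1.2) and (1.3) are arranged so that both competitors very nearly belong to the class. Geometric means also connect different values of $m$. That keeps the posterior from dividing its mass among several densities which fit equally well.

**2. Connections with earlier work.** The symmetrized Dirichlet prior is due to Dalal (1979). Doss (1984, 1985) found inconsistency for related priors. Diaconis and Freedman (1986b) also showed that the Bayes estimate is consistent under a convexity condition on the logarithm of the base density.

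Later positive results mostly follow Schwartz (1965), and require the prior to charge Kullback–Leibler neighborhoods of the true density. See Ghosal, Ghosh and Ramamoorthi (1999), Amewou-Atisso et al. (2003), and Tokdar (2006). No prior on densities meets that requirement at a discrete or singular $G$.

Normality and coverage are more delicate than consistency; see Freedman (1999). General semiparametric conditions are given by Bickel and Kleijn (2012) and Castillo (2012). The closest results are those of Chae (2015) and Chae, Kim and Kleijn (2019), who prove efficient Bernstein–von Mises theorems for location and regression with symmetric errors. They need a smooth true density with restricted tails. In Chae (2015), that density is itself a normal mixture with means and scales in a compact set. Theorem 1 needs no density and no common error distribution, and is uniform over all tight sets.

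When the model is wrong, posterior variance and sampling variance generally differ, and the discrepancy can go either way (Kleijn and van der Vaart, 2012). One response is to alter the posterior (Müller, 2013). Another is to condition only on a robust statistic (Doksum and Lo, 1990). Here Bayes theorem is applied to all the data, and the prior forces any discrepancy to be in the safe direction.

On the frequentist side, the possibility of adaptation was seen by Stein (1956). It was realized by Beran (1974), Stone (1975) and Bickel (1982), among others. Parts (b) and (c) of Theorem 2 parallel Stone's theorem. Part (d) goes through the information in a smoothed version of $G$, a quantity used by Gupta, Lee and Price (2023).

Several tools are borrowed. Priors on nets appear in Ghosal, Ghosh and van der Vaart (2000). The first-order condition for likelihood on a convex set is familiar from Lindsay (1983), and is used for posteriors by Kleijn and van der Vaart (2006). Likelihood on sets closed under geometric means is studied by Csiszár and Matúš (2003). Lemma A.1(a) is an instance of the principle that a small ball stays convex under a smooth change of coordinates (Polyak, 2001). What seems new is the use of both kinds of convexity at once, to control the posterior for $\theta$ at an arbitrary $G$.

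**3. Bayesian interpretations of coverage.** A subjectivist may not believe in a true $G$, but may still care what other people think. Diaconis and Freedman (1986a, Theorem 3) proved the following for models whose parametrization is a homeomorphism. A posterior is consistent at every parameter if and only if every other Bayesian is sure that the two opinions about the future will merge weak-star. We can now say more about opinions concerning $\theta$.

Consider a second Bayesian in the location problem, with an arbitrary prior $\nu$ on pairs $(\theta,G)$, where $G$ is symmetric. Let $P_\nu$ be the resulting joint law of parameters and data, and $\nu_n$ the resulting posterior for $\theta$.

**THEOREM 4.** (a) *The two predictive distributions for the future merge weak-star, $P_\nu$-almost surely.*

(b) *$\liminf P_\nu\{\theta\in B_n\}\ge1-\alpha$.*

(c) *Suppose that under $\nu$, almost surely, $I(G)<\infty$ and $\theta$ has a continuous density given $G$. Then $\|\mu_n-\nu_n\|\to0$ in $P_\nu$-probability.*

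So any second Bayesian, including one with a symmetrized Dirichlet prior, expects our intervals to be right at least as often as claimed. In (c), the priors may be mutually singular, so the theorem of Blackwell and Dubins (1962) does not apply. The opinions about $\theta$ merge in variation distance anyway.

Diaconis and Freedman also recommended trying a prior on imaginary data. Theorem 1 carries out that check on a large scale. Choose any sizes for the errors, subject to tightness, and toss a coin for the signs. In large samples, the posterior will be nearly normal, and it will not overstate its own precision.

**4. Conclusion.** The counterexamples in the location problem are due to the priors. Bayes theorem itself is compatible with intervals that are asymptotically distribution-free and also efficient. The prior need not come close to the truth in the sense of likelihood. What matters here is its shape: the densities available at a given cost should be closed under the two kinds of averaging, and nearly closed under translation.

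The warning against mechanical use of nonparametric priors stands, since our prior was designed with some care. We do not know whether any of the standard mixture priors satisfies (1.6). Nor do we know whether (1.6) can be combined with the best rates in irregular cases.

## APPENDIX A

**The classes and their best-fitting members.** In this appendix, $C$ denotes an absolute constant unless $G$ is held fixed, and $K=K(m)$. Let $\mathcal C_m$ be the set of all positive functions satisfying (1.2) and (1.3), not necessarily even or normalized. In the symmetric case, $G$ is symmetric.

**LEMMA A.1.** (a) *For fixed $K$, condition (1.2) is preserved by translations, positive multiples, sums, weighted geometric means and $\Delta$-limits. It is satisfied by $L_K$ and $(L_KU_K)^{1/2}$.*

(b) *$\mathcal C_m$ is closed under positive multiples and sums, and increases with $m$.*

(c) *If $g_1\in\mathcal C_{m_1}$ and $g_2\in\mathcal C_{m_2}$, then $(g_1g_2)^{1/2}\in\mathcal C_{(m_1+m_2)/2}$.*

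PROOF. (a) Put $V=(\rho'/K,\rho''/K^2,\rho'''/K^3)$, so (1.2) says $|V|\le1/6$. Translations, multiples and geometric means are clear. Under a $\Delta$-limit, $\rho'$ and $\rho''$ converge locally uniformly, by the Arzelà–Ascoli theorem. The bound on $\rho'''$ then passes to the limit in integrated form.

For a sum $g_1+g_2$, put $\lambda=g_1/(g_1+g_2)$, so $\lambda'=-\lambda(1-\lambda)(\rho_1'-\rho_2')$. Let $V_1,V_2$ correspond to $g_1,g_2$, and write $D=V_1-V_2=(D_1,D_2,D_3)$. Differentiating $\rho'=\lambda\rho_1'+(1-\lambda)\rho_2'$ twice gives
$$V=\lambda V_1+(1-\lambda)V_2+\lambda(1-\lambda)\big(0,\ -D_1^2,\ (1-2\lambda)D_1^3-3D_1D_2\big).$$
Since $|D|\le1/3$, the vector in parentheses has length at most $(1+\frac13+\frac32)|D|^2\le3|D|^2$. On the other hand,
$$|\lambda V_1+(1-\lambda)V_2|\le\big[\tfrac1{36}-\lambda(1-\lambda)|D|^2\big]^{1/2}\le\tfrac16-3\lambda(1-\lambda)|D|^2.$$
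So $|V|\le1/6$.

The $j$th derivative of $\log(K+x^2)$ is bounded by $2(j-1)!\,K^{-j/2}$. For the two functions named, this gives $|V|\le4K^{-3/2}+4K^{-3}+8K^{-9/2}<1/6$, because $K\ge10$.

(b) Multiples and sums preserve (1.3). Condition (1.2) weakens as $K$ grows, and $L_K$ decreases. Regard $H=\log U_K(x)$ as a function of $\log K$. With $p=K^3/(K^3+x^2)$ and $q=K/(K+x^2)\le p$,
$$H'=3p-2q\ge p,\qquad H''=9p(1-p)-2q(1-q)\le9H'.\tag{A.1}$$
In particular, $U_K$ increases.

(c) The function $y^2/z$ is jointly convex and decreasing in $z>0$, and $K(m)^{2j}$ is concave in $m$ for $j\le3$. So the left side of (1.2) is jointly convex in $(\rho,m)$. Next, $\log L_K$ is convex in $m$. Finally, $\log U_K$ is concave in $m$: its second derivative is $(\gamma^2H''-\gamma H')/m^2$, which is nonpositive by (A.1). Hence (1.3) holds with $\tau=(\tau_1\tau_2)^{1/2}$. □

**LEMMA A.2.** *Let $g\in\mathcal G_m$ and $F(x)=\log[(1+x^2)g(x)]$. Then*
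$$g\le K,\qquad|F|\le3\log K,\qquad|F'|\le K,\qquad|F(x)-\log\tau|\le K^3/x^2.\tag{A.2}$$
*For $0<\delta\le1$, there is a $\delta$-net in $\mathcal G_m$ with at most $\exp(CK^3\delta^{-3/2})$ points. For each $M$, the set of pairs $(g,m)$ with $1\le m\le M$ and $g\in\mathcal G_m$ is compact.*

PROOF. The first and third bounds follow from $|\rho'|\le K/6$ and $\int g=1$. Since $\int L_K=\pi K^{-1/2}$ and $U_K\le K^2L_K$, we have $K^{-3/2}\le\pi\tau\le K^{1/2}$. The other two bounds now follow from (1.3).

For the net, $F$ is within $\delta/4$ of a constant outside an interval of length $CK^{3/2}\delta^{-1/2}$. Inside that interval, approximate it on a grid with spacing $\delta/(CK)$. The number of choices at each successive grid point is bounded. Thus $\mathcal G_M$ is totally bounded. The constraints are closed in $(g,m)$, by the limiting argument in Lemma A.1. □

Translation disturbs the tail condition. After averaging, the disturbance is of second order.

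**LEMMA A.3.** *Let $g\in\mathcal G_m$. Let $Y$ be a random variable with $EY=0$ and $|Y|\le s\le K^{1/2}$. Let $h(x)$ be either $Eg(x-Y)$ or $\exp E\log g(x-Y)$. There is an $h^*\in\mathcal C_m$ with*
$$\Delta(h,h^*)\le Cs^2K^{-1}\log K.$$
*If $g$ is even and $Y$ is symmetric, then $h^*$ is even.*

PROOF. Approximate $Y$ by variables with finitely many values. Lemma A.1(a) shows that $h$ satisfies (1.2).

For $A=L_K$ or $U_K$, both $|(\log A)'|^2$ and $|(\log A)''|$ are at most $C/(K+x^2)$. That bound changes by a bounded factor when $x$ moves by $K^{1/2}$ or less. By Taylor's theorem and $EY=0$, both means of $A(x-Y)$ are within a factor $\exp[Cs^2/(K+x^2)]$ of $A(x)$.

Put $h_0=\tau(L_KU_K)^{1/2}$ and $R=\frac12\log(U_K/L_K)$. Then (1.3) says $|\log(g/h_0)|\le R$, and
$$\frac K{4(K+x^2)}\le R(x)\le\log K.$$
So $|\log(h/h_0)|\le(1+\delta)R$, with $\delta=Cs^2/K$. Take $h^*=h^{1/(1+\delta)}h_0^{\delta/(1+\delta)}$. □

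Given $G$, define
$$\Lambda(h)=\int\log[(1+x^2)h(x)]\,G(dx).$$
The integrand is bounded for every $h$ to be considered.

**PROPOSITION A.1.** *Let $g$ maximize $\Lambda$ over $\mathcal G_m$. Put $\psi=-g'/g$, $a=\int\psi^2dG$ and $b=\int\psi'dG$. Then*

(a) $\max\{a,I(g)\}\le b+CK^{-1}\log K$;

(b) $\beta(g,G)\le CK^{-1/9}+2G\{|x|>K^{1/8}\}$.

PROOF. (a) In Lemma A.3, let $Y=\pm s$ with probability $\frac12$ each. Comparing $g$ with $h^*/\int h^*$ gives
$$\Lambda(h)-\Lambda(g)-\log\int h\le Cs^2K^{-1}\log K.$$
Let $s\to0$ with $K$ fixed. For the arithmetic mean, $\int h=1$ and $\log(h/g)=\frac12s^2(\psi^2-\psi')+O(s^3)$, uniformly in $x$. For the geometric mean, $\log(h/g)=-\frac12s^2\psi'+O(s^3)$. Since $\int\psi'g=I(g)$, in this case $\int h=1-\frac12s^2I(g)+O(s^3)$. Divide by $s^2$.

(b) We may suppose $K$ is large. For $h\in\mathcal C_m$,
$$\int(h/g)\,dG\le\int h.\tag{A.3}$$
To see this, differentiate $\Lambda[(g+sh)/(1+s\int h)]$ at $s=0$. In the symmetric case, first replace $h$ by its even part, which changes neither side of (A.3).

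Let $\delta=K^{-1/2}$, $r=K^{-1/4}$ and $|y|\le K^{1/2}$. Put
$$\phi(x)=[1+(x-y)^2/r^2]^{-2},\qquad h=\phi g^{1-\delta}+10L_K.$$
For $j=1,2,3$, the $j$th derivative of $\log\phi^{1/\delta}$ is at most $CK^{1/2+j/4}$ in absolute value. So $\phi^{1/\delta}$ satisfies (1.2). By Lemma A.1(a), so does $h$. Also, $K+x^2\le3K[1+(x-y)^2]$, whence
$$\phi g^{1-\delta}\le K\phi\le9K^3/(K+x^2)^2\le10(U_K-L_K).$$
Thus $h\in\mathcal C_m$, with $\tau=10$. Use (A.3), with $g^{-\delta}\ge1-\delta\log K$ on the left and $g^{1-\delta}\le g+\delta$ on the right:
$$\int\phi\,dG\le\int\phi g+CK^{-1/2}\log K.$$

Let $k_r$ be the density proportional to $(1+x^2/r^2)^{-2}$. We have shown that
$$(G*k_r)(y)\le(g*k_r)(y)+CK^{-1/4}\log K\qquad\text{for }|y|\le K^{1/2}.$$
Integrate the positive part of $G*k_r-g*k_r$, separately over $|y|\le2K^{1/8}$ and its complement:
$$\|G*k_r-g*k_r\|\le CK^{-1/8}\log K+2G\{|x|>K^{1/8}\}.$$
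Convolution with $k_r$ moves a probability by at most $Cr$ in the metric $\beta$. □

We can now define the density near which the posterior will settle. Let $(g_n,m_n)$ maximize
$$\Lambda(g)-m/n\qquad\text{over real }m\ge n^{3/4}\text{ and }g\in\mathcal G_m.$$
Let $M_n$ be the maximum. By Lemma A.2, it is attained, $M_n\ge-C$, and $m_n\le Cn\log n$ for $n\ge2$. Write $\psi_n$, $a_n=a_n(G)$ and $b_n=b_n(G)$ for the quantities attached to $g_n$ in Proposition A.1.

The next result bounds Hellinger distance by loss of fit, just as if the data came from $g_n$. Taking $Y=0$ shows that $g_n$ is unique. Here $\|\cdot\|_2$ refers to Lebesgue measure.

**PROPOSITION A.2.** *Let $m\ge n^{3/4}$. Let $g$ and $Y$ be as in Lemma A.3, with $Y$ symmetric in the symmetric case. Then*
$$E\big\|\sqrt{g(\cdot-Y)}-\sqrt{g_n}\big\|_2^2\le M_n-\big[E\Lambda(g(\cdot-Y))-m/n\big]+Cs^2K^{-1}\log K.$$

PROOF. Let $h=\exp E\log g(\cdot-Y)$, so $\Lambda(h)=E\Lambda(g(\cdot-Y))$. Take $h^*$ from Lemma A.3, and put $\delta=\Delta(h,h^*)$. By Lemma A.1(c), the normalization of $(g_nh^*)^{1/2}$ is in $\mathcal G_{(m+m_n)/2}$. Therefore
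$$M_n\ge\tfrac12M_n+\tfrac12[\Lambda(h)-m/n]-\log\int(g_nh)^{1/2}-\delta.$$
By Jensen's inequality, $h^{1/2}\le E\,g(\cdot-Y)^{1/2}$. Since $-\log z\ge1-z$,
$$-2\log\int(g_nh)^{1/2}\ge2-2E\int[g_n\,g(\cdot-Y)]^{1/2}.$$
The last expression is the left side of the proposition. □

**COROLLARY A.1.** (a) *If $G$ depends on $n$ and converges weak-star to a probability $G^\circ$, then $g_n\to G^\circ$, $\liminf b_n\ge I(G^\circ)>0$, and $\limsup a_n/b_n\le1$.*

(b) *If $G$ is fixed and $I(G)<\infty$, then $\psi_n\to\psi_G$ in $L^2(G)$, and $a_n$ and $b_n$ tend to $I(G)$.*

(c) *Under the conditions of Theorem 2(d), $b_n\ge n^c$ for some $c>0$ and all large $n$.*

PROOF. Since $K(m_n)\ge n^{3\gamma/4}$, part (a) follows from Proposition A.1 and the lower semicontinuity of $I$.

For (b), integration by parts gives $b_n=\int\psi_n\psi_G\,dG$. Hence
$$\int(\psi_n-\psi_G)^2dG=a_n-2b_n+I(G)\le I(G)-b_n+o(1)\le o(1).$$

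For (c), Proposition A.1(b) and the moment condition give $\beta(g_n,G)=O(r^4)$, where $r=n^{-2c}$ for a suitable $c>0$. Put $p=G*k_r$, $\phi=-p'/p$ and $H=2\phi'-\phi^2$. Since $|k_r^{(j)}|\le Cr^{-j}k_r$ for $j\le3$, both $H$ and $H'$ are bounded by $Cr^{-3}$. Integration by parts shows that $\int Hp=I(p)$, and that every translate of $H$ has $g_n$-integral at most $I(g_n)$. So
$$I(p)\le I(g_n)+Cr^{-3}\beta(g_n,G)\le b_n+o(1).$$
If $G$ has an atom, then $I(p)^{1/2}\ge\int|p'|\ge\sup p\ge1/(Cr)$. If the density of $G$ has a jump, then $\sqrt p$ changes by at least $1/C$ across an interval of length $Cr$. In that event $I(p)=4\int[(\sqrt p)']^2\ge1/(Cr)$. Either bound proves (c). □

## APPENDIX B

**The posterior.** We treat regression, which includes location. There are three preliminary reductions.

First, in the symmetric case, multiply each pair $(Z_i,X_i)$ by an independent random sign. The posterior does not change, because each $g$ is even. The new errors have the same laws as the old ones. They are independent of the new covariates, which are symmetric. So in both cases we may suppose $EZ_1=0$.

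Second, by a linear change of parameter, we may suppose $\Sigma$ is the identity. This preserves (1.5).

Third, uniform convergence can be checked along subsequences. By Prohorov's theorem, we may suppose that the average error law $G$, which depends on $n$, converges weak-star. So Corollary A.1(a) applies. The true parameter $\theta$ may also depend on $n$, but stays bounded.

From now on, $c$ and $C$ are positive constants not depending on $n$, and $n$ is large. Write a generic parameter as $\theta+t$, and put
$$\Lambda_n(g,t)=\frac1n\sum_{i=1}^n\log[(1+\varepsilon_i^2)\,g(\varepsilon_i-t\cdot Z_i)].$$
Its expectation is $\Lambda(g,t)=E\Lambda(g(\cdot-t\cdot Z_1))$. The posterior of $(m,g,t)$ is proportional to
$$\exp[n\Lambda_n(g,t)]\,f(\theta+t)\,\Pi_m(dg)\,dt.\tag{B.1}$$

Put $\bar K=K(n^2)=10n^{2\gamma}$. Let $\mathcal N$ be the set of $g\in\mathcal G_{n^2}$ for which $\log(g/g_n)$ and its first two derivatives are bounded in absolute value by $n^{-1/100}$. This set is not random.

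**LEMMA B.1.** *Let $A=\{(g,t):g\in\mathcal N,\ |t|\le n^{-1/11}\}$. Outside an event of probability at most $\exp(-n^{1/3})$, the posterior integral of $1+n^2|t|^2$ over the complement of $A$ is at most $\exp(-n^{3/4})$.*

PROOF. STEP 1. *A uniform law of large numbers.* For real $x$ and $y$, we have $1+x^2\le2(1+y^2)[1+(x-y)^2]$. So by (A.2), for $g\in\mathcal G_m$, each summand in $\Lambda_n(g,t)$ is bounded in absolute value by
$$3\log K(m)+\log[C(1+|t|^2)].\tag{B.2}$$
For $g\in\mathcal G_{n^2}$ and $|t|\le n^{\gamma/5}$, this is at most $C\log n$. As functions of $(\varepsilon_i,Z_i)$, these summands have a uniform $n^{-1/4}$-net with at most $\exp(C\bar K^3n^{3/8})$ points. This follows from Lemma A.2 and the Lipschitz bound on $\log g$.

At each point of the net, Hoeffding's inequality bounds the chance of a deviation $n^{-1/4}$ by $2\exp(-cn^{1/2}/\log^2n)$. So, outside an event of probability at most $\exp(-n^{1/3})$,
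$$|\Lambda_n(g,t)-\Lambda(g,t)|\le3n^{-1/4}\qquad\text{for all }g\in\mathcal G_{n^2},\ |t|\le n^{\gamma/5}.\tag{B.3}$$
Assume (B.3) for the rest of the proof.

STEP 2. *The denominator.* Take $m=\lceil m_n\rceil$, so $m^{-1/3}\le n^{-1/4}$ and $m^{2/3}\le n^{3/4}$. Restrict (B.1) to this $m$, to $\Delta(g,g_n)\le m^{-1/3}$, and to $|t|\le1/n$. By (1.4), the total mass of (B.1) is at least
$$\exp(nM_n-Cn^{3/4})\ge e^{-Cn}.\tag{B.4}$$

STEP 3. *Two negligible sets.* On the set where $m>n^2$ or $|t|>n^{\gamma/5}$, condition (1.5) gives
$$e^{-m}f(\theta+t)\le C\exp(-cn^2-m/2-c|t|^{10/\gamma}).$$
By (B.2) and (1.4), the integral of $1+n^2|t|^2$ over this set, with respect to (B.1), is at most $\exp(-cn^2+Cn\log n)$.

Off this set, put $m'=\max(m,n^{3/4})$ and $\eta=n^{-1/5}$. Consider the part where
$$\Lambda(g,t)-m'/n<M_n-\eta.$$
By (B.3) and (1.4), the integral over this part is at most $Cn^5\exp(nM_n-n^{4/5}+4n^{3/4})$. After division by (B.4), the two contributions total less than $\exp(-n^{3/4})$. It remains to show that all other $(m,g,t)$ have $(g,t)\in A$.

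STEP 4. *The parameter.* For the remaining triples, use Proposition A.2 at level $m'$, with $Y=t\cdot Z_1$. Since $K(m')\ge n^{3\gamma/4}$ and $|t|^2\le n^{2\gamma/5}$,
$$E\big\|\sqrt{g_n(\cdot+t\cdot Z_1)}-\sqrt g\big\|_2^2\le\eta+n^{-\gamma/4}\min(|t|^2,1).\tag{B.5}$$
The left side is at least the variance of $\sqrt{g_n(\cdot+t\cdot Z_1)}$ as a random element of $L^2$, namely
$$\tfrac12E\big\|\sqrt{g_n(\cdot+t\cdot(Z_1-Z_2))}-\sqrt{g_n}\big\|_2^2.$$

The $g_n$ are tight. So for every $y$, some interval of length $|y|$ has $g_n$-mass at least $c\min(|y|,1)$. The distribution functions of $g_n$ and $g_n(\cdot+y)$ differ by that much somewhere, and therefore
$$\big\|\sqrt{g_n(\cdot+y)}-\sqrt{g_n}\big\|_2\ge c\min(|y|,1).$$
Since $Z_1-Z_2$ is bounded with nonsingular covariance, the left side of (B.5) is at least $c\min(|t|^2,1)$. Hence $|t|\le C\eta^{1/2}\le n^{-1/11}$. A shift by $y$ moves $\sqrt{g_n}$ by at most $\bar K|y|$ in $L^2$, so (B.5) also gives
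$$\|\sqrt g-\sqrt{g_n}\|_2^2\le C\bar K^2\eta.\tag{B.6}$$

STEP 5. *The density.* Put $H=\log(g/g_n)$ and $R=\eta^{-1/8}$. Suppose $|x|\le R$, and let $\delta=\min(|H(x)|,1)$. On an interval of length $\delta/\bar K$ about $x$, we have $|H|\ge\delta/2$ and $g_n\ge c\bar K^{-3}R^{-2}$. So (B.6) gives $\delta^3\le C\bar K^6R^2\eta$. This tends to $0$, and hence $|H(x)|\le C\bar K^2\eta^{1/4}$.

For $|x|>R$, the last bound in (A.2) gives $|H(x)-H(R)|\le4\bar K^3\eta^{1/4}$. Thus $\|H\|_\infty\le C\bar K^3\eta^{1/4}$, while $\|H'''\|_\infty\le\bar K^3$. The Landau–Kolmogorov inequality states that
$$\|H^{(j)}\|_\infty\le C\|H\|_\infty^{1-j/3}\|H'''\|_\infty^{j/3},\qquad j=1,2.$$
So $H$, $H'$ and $H''$ are bounded by $C\bar K^3\eta^{1/12}\le Cn^{6\gamma-1/60}\le n^{-1/100}$. □

Now rescale. Put
$$v=(nb_n)^{1/2}t,\qquad W=(nb_n)^{-1/2}\sum_{i=1}^nZ_i\psi_n(\varepsilon_i).$$
The vector $W$ has mean $0$, and its covariance is $a_n/b_n$ times the identity. In particular, $W$ is bounded in probability. Let $\varphi$ be the standard normal density on $\mathbb R^d$, and let $\pi_n$ be the posterior density of $v$.

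**LEMMA B.2.** *$\int(1+|v|^2)\,|\pi_n(v)-\varphi(v-W)|\,dv\to0$ in probability.*

PROOF. Since $b_n\le\bar K^2\le n$, Lemma B.1 allows us to restrict the posterior to $A$. For $g\in\mathcal N$, write $\psi_g=-g'/g$ and
$$D_g=(nb_n)^{-1/2}\sum_{i=1}^nZ_i(\psi_g-\psi_n)(\varepsilon_i).$$

On $A$, the Hessian of $-\Lambda_n(g,t)$ in $t$ differs from $n^{-1}\sum Z_iZ_i^{T}\psi_n'(\varepsilon_i)$ by at most $C(n^{-1/100}+\bar K^3n^{-1/11})$. The latter matrix has mean $b_n$ times the identity, and its entries have variance at most $C\bar K^4/n$. Also $b_n\ge c$. By Taylor's theorem,
$$n\Lambda_n(g,t)-n\Lambda_n(g,0)=v\cdot(W+D_g)-\tfrac12|v|^2[1+\xi(g,t)],$$
where $\sup_A|\xi|\to0$ in probability.

Let $Q$ be the probability on $\mathcal N$ proportional to $\prod_ig(\varepsilon_i)\,\Pi(dg)$. This is well defined, because Lemma B.1 implies $\Pi(\mathcal N)>0$. The restricted posterior density of $v$ is proportional to
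$$1\{|t|\le n^{-1/11}\}\,\frac{f(\theta+t)}{f(\theta)}\int\exp\big\{v\cdot(W+D_g)-\tfrac12|v|^2(1+\xi)\big\}\,Q(dg).\tag{B.7}$$

The measure $Q$ depends on the errors alone. Given the errors, $D_g$ is a sum of independent vectors with mean $0$, each bounded by $Cn^{-1/2-1/100}$. Put $\delta_n=Cn^{-1/50}$. By the inequalities of Jensen and Hoeffding,
$$1\le E(e^{v\cdot D_g}\mid\varepsilon)\le e^{\delta_n|v|^2}\qquad\text{for all }v.$$
It follows that $E[(e^{v\cdot D_g}-1)^2\mid\varepsilon]\le e^{4\delta_n|v|^2}-1$. By Fubini's theorem and dominated convergence, for each fixed $R$,
$$E\iint(1+|v|^2)\,e^{R|v|-|v|^2/4}\,|e^{v\cdot D_g}-1|\,Q(dg)\,dv\to0.$$

Work on the event where $|W|\le R$ and $\sup_A|\xi|\le\frac12$. The last display shows that $D_g$ can be deleted from (B.7), with an error tending to $0$ in probability in $L^1((1+|v|^2)dv)$. What remains is bounded by $Ce^{R|v|-|v|^2/4}$. Its difference from $\exp(v\cdot W-\frac12|v|^2)$ tends to $0$ in probability, uniformly on bounded sets of $v$. So that difference also tends to $0$ in the weighted norm.

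Finally, $\exp(v\cdot W-\frac12|v|^2)$ has integral at least $(2\pi)^{d/2}$. Normalize, and let $R\to\infty$. □

PROOF OF THEOREMS 1, 2 AND 3. By Lemma B.2, the posterior mean of $v$ is $W+o_P(1)$, and its posterior covariance tends in probability to the identity. This proves (a) and (b) of Theorem 1.

Put $\kappa_n=\min(1,a_n/b_n)$ when $b_n>0$, and $\kappa_n=0$ otherwise. By Corollary A.1(a), we may pass to a further subsequence along which $a_n/b_n\to\kappa\in[0,1]$. The summands of $W$ are independent and bounded by $C\bar Kn^{-1/2}\to0$. By Lindeberg's theorem, $w\cdot W$ converges in law to $N(0,\kappa)$ for each unit vector $w$. This proves (c).

Let $\Phi$ be the standard normal distribution function. The posterior probability that $w\cdot t\le0$ is $\Phi(-w\cdot W)+o_P(1)$. The Bayes interval covers the truth exactly when this probability lies in $[\alpha/2,1-\alpha/2]$. With $N$ standard normal, the chance of coverage therefore tends to
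$$P\{\sqrt\kappa\,|N|\le\Phi^{-1}(1-\alpha/2)\}\ge1-\alpha.$$
This proves (1.6).

Now fix $\theta$ and $G$. Theorem 2(a) follows from Lemma B.1 and the Borel–Cantelli lemma, because $g_n\to G$ weak-star. If $I(G)<\infty$, Corollary A.1(b) gives $\kappa=1$ and $b_n\to I(G)$. It also lets us replace $\psi_n$ by $\psi_G$ in $W$, with an error tending to $0$ in mean square. In the symmetric case $\psi_G$ is odd, so the auxiliary signs cancel from $Z_i\psi_G(\varepsilon_i)$. This proves Theorem 2(b).

If $I(G)=\infty$, then $b_n\to\infty$ by Corollary A.1(a), which proves Theorem 2(c). Part (d) follows from Corollary A.1(c). Undoing the linear change of parameter gives the factors in Theorem 3. □

PROOF OF COROLLARY 1. In the centered case, condition on the errors. In the symmetric case, condition on their absolute values. Conditionally, the errors are independent. Their average law $\hat G_n$ is their empirical distribution, symmetrized in the symmetric case.

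Given $\delta>0$, choose $R_k$ so that $E\,\hat G_n\{|x|>R_k\}\le\delta4^{-k}$ for all $n$. Let $\mathcal T$ be the tight set of $G$ with $G\{|x|>R_k\}\le2^{-k}$ for all $k\ge1$. By Markov's inequality, $P\{\hat G_n\notin\mathcal T\}\le\delta$. Apply Theorem 3 conditionally, using its uniformity over $\mathcal T$, and let $\delta\to0$. □

PROOF OF THEOREM 4. The map from $(\theta,G)$ to the law of $X_1$ is continuous and one-to-one. Its inverse is continuous too. Indeed, if these laws converge, then their centers are bounded by tightness, and any limit point is the center of the limit. So (a) follows from Theorem 2(a) and the result of Diaconis and Freedman quoted in Section 3. Part (b) follows from Theorem 1 and Fatou's lemma.

For (c), let $\nu_{n,G}$ be the $P_\nu$-law of $\theta$ given the data and $G$. We use the parametric Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1). It requires differentiability in quadratic mean with nonsingular information, uniformly consistent tests against complements of neighborhoods, and a prior density which is positive and continuous at the truth. The first condition holds for a location family with $I(G)<\infty$. The empirical distribution function supplies the tests. The last condition holds $\nu$-almost surely.

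The conclusion of that theorem is that $\nu_{n,G}$ is within $o_P(1)$, in variation distance, of
$$N\Big(\theta+\frac1{nI(G)}\sum_{i=1}^n\psi_G(\varepsilon_i),\ \frac1{nI(G)}\Big).$$
By Theorems 1(a) and 2(b), so is $\mu_n$. Bounded convergence gives $E_\nu\|\nu_{n,G}-\mu_n\|\to0$. Now $\mu_n$ is a function of the data, and $\nu_n$ is the conditional expectation of $\nu_{n,G}$ given the data. Jensen's inequality completes the proof. □
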